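\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\PP}{\mathbf P}
\newcommand{\mm}{\mathbf m}
\newcommand{\Na}{\mathcal N_1}
\newcommand{\Nb}{\mathcal N_2}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{How far does equal-strength recall extend in the Blume-Emery-Griffiths
and Ghatak-Sherrington neural networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbian networks with diluted patterns can recall all their memories at once,
with a common amplitude. For Blume-Emery-Griffiths and Ghatak-Sherrington
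networks of $N$ neurons, this has been described when the number $K$ of
patterns is proportional to $1/a$, where $a$ is the fraction of non-blank
entries. We ask how much further the load can be raised, working at equilibrium
with $Ka\to\infty$, $K\le N/\log^2N$ and $a\le1/2$. First, for every spin value
and every positive temperature, we prove that equal-strength recall is
impossible once $K^3a^2/N$ stays away from zero. Next, we show that this bound
is attained by the Blume-Emery-Griffiths network when $a\le a_0<1/6$ and
$3/2<\beta<2(1-3a_0)/(1-2a_0)$, and by binary neurons when $a\le a_0<1/3$ and
$\beta>1$. There, equal-strength recall holds if and only if $K^3a^2/N\to0$, and
the rescaled magnetizations become Gaussian when this ratio diverges. With
$K=N^\delta$ and $a=N^{-\gamma}$, the critical line is $\delta=(1+2\gamma)/3$.
Finally, for graded neurons (spin $S\ge3/2$) at low temperature and $a\to0$,
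equal-strength recall fails as soon as $Ka\to\infty$.
\end{abstract}

\section{Introduction}
In the statistical mechanics of associative memory, the standard task is to
retrieve one stored pattern at a time \cite{Hopfield,AGS}. Patterns with blank
entries change this picture. Each of them constrains only part of the network,
so several can be retrieved together \cite{Multi}. When the patterns are sparse
enough, mean-field theory predicts regions in which all of them are retrieved
with the same amplitude \cite{Medium,BA}.

Albanese, Alessandrelli, Barra and Cirillo \cite{AABC} recently brought this
\emph{equal-strength recall} to the Blume-Emery-Griffiths (BEG) network
\cite{BV} and to its graded generalization, the Ghatak-Sherrington (GS)
network. They take $K=\tilde\alpha N^\delta$ patterns of activity
$a=N^{-\gamma}$, and obtain amplitudes of order one for all patterns on the
line $\delta=\gamma$. Their solution for the BEG network shows no blackout: the
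common amplitude decays smoothly as $\tilde\alpha=Ka$ grows. This suggests
letting $\tilde\alpha$ diverge with $N$, perhaps all the way to $\delta=1$. The
purpose of this paper is to find where such an extension stops.

We work with the Gibbs measure, at loads with $Ka\to\infty$,
$K\le N/\log^2N$ and $a\le1/2$, and we prove three results.
\begin{itemize}
\item For every spin value and every positive temperature, equal-strength
recall is impossible if $\liminf K^3a^2/N>0$ (Theorem~\ref{th:nogo}). Thus it
never reaches the line $\delta=(1+2\gamma)/3$, although the storage there is
sublinear.
\item This is the exact threshold for the BEG network in an explicit region of
activity and temperature, and for binary neurons with $a\le a_0<1/3$ at all
temperatures below the critical one (Theorem~\ref{th:sharp}). Well above the
threshold the amplitudes follow a Gaussian law.
\item For graded neurons at low temperature and $a\to0$, no extension beyond
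$\delta=\gamma$ is possible (Theorem~\ref{th:graded}).
\end{itemize}
The second result does not cover the BEG network for $\beta\ge2$. There we prove
only the impossibility statement.

The closest earlier works are \cite{AABC,Medium,BA}. They study
self-consistency equations averaged over the patterns. These equations involve
$K$ and $a$ but not $N$ separately, so they cannot detect our threshold. The
leading order of the free energy, which is now known for the undiluted Hopfield
model at every extensive load \cite{Ali}, is too coarse for the same purpose:
the states that compete below differ in free energy by $o(N)$. The rigorous
results on the BEG network in \cite{LV,HL} concern single patterns, and those on
Hopfield mixtures in \cite{Gayrard} concern a fixed number of patterns.

Several of our ideas are borrowed. That a large kurtosis of the entries favors
symmetric mixtures goes back to \cite{AGS}. That disorder selects among
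degenerate mean-field states was shown for two Gaussian patterns in
\cite{BEN}. We compare fluctuations with a Gaussian spin glass in the spirit of
\cite{DMS,Panchenko}, by Lindeberg's method as in \cite{CH}. Our
Khinchin-type inequality uses the Fourier approach of Haagerup \cite{Haagerup};
the new point is the control of the $\eta$-dependent interaction.

In Sec.~\ref{sec:gen} we define the models and collect the tools.
Sec.~\ref{sec:nogo} contains the general impossibility result,
Sec.~\ref{sec:sharp} its sharpness, and Sec.~\ref{sec:graded} the case of graded
neurons. The more technical proofs are in the appendices.

\section{Generalities}\label{sec:gen}

\subsection{The Blume-Emery-Griffiths and Ghatak-Sherrington neural networks}
We use the models and normalizations of \cite{AABC}.

\begin{definition}[Neurons and patterns]
Let $2S$ be a positive integer and $\Omega=\{-1+k/S:k=0,\dots,2S\}$.
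Configurations are $\bm\sigma\in\Omega^N$. The entries $\xi_i^\mu$, with
$i\le N$ and $\mu\le K$, are independent. Each is $0$ with probability $1-a$
and is otherwise uniform on $\Omega\setminus\{0\}$. We set $\Na=\E\xi^2$,
$\eta_i^\mu=(\xi_i^\mu)^2-\Na$ and $\Nb=\E\eta^2$.
\end{definition}

\begin{definition}[Order parameters and Hamiltonian]
The Mattis magnetizations are
\[
m_\mu=\frac1{N\Na}\sum_i\xi_i^\mu\sigma_i,\qquad
M_\mu=\frac1{N\Nb}\sum_i\eta_i^\mu\sigma_i^2 .
\]
We collect them in
$\mm(\bm\sigma)=\big((\sqrt{\Na}\,m_\mu)_\mu,(\sqrt{\Nb}\,M_\mu)_\mu\big)
\in\R^{2K}$. The Hamiltonian is $\mathcal H=-\frac N2|\mm|^2$, where $|\cdot|$
is the Euclidean norm. We write $\PP$ for the joint law of the patterns and of a
configuration drawn from the Gibbs measure $\propto e^{-\beta\mathcal H}$.
\end{definition}

The BEG network is the case $S=1$. For $S=1/2$ the $M_\mu$ do not depend on
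$\bm\sigma$, and we recover the Hopfield network with diluted patterns. In both
cases $\Na=a$ and $\Nb=a(1-a)$.

\begin{assumption}[Control parameters]\label{as}
Throughout, $S$ and $\beta\in(0,\infty)$ are fixed, while $K$ and $a$ depend on
$N\to\infty$, with
\[
a\le\tfrac12,\qquad \lambda:=Ka\to\infty,\qquad K\le N/\log^2N .
\]
We put $\ve:=\sqrt{K/N}$ and $\Lambda:=K^3a^2/N=(\lambda\ve)^2$.
\end{assumption}

The letters $c,C$ denote positive constants that do not depend on $N,K,a$, and
$G,G_0,G_1,\dots$ denote standard Gaussians. Note that $ca\le\Na,\Nb\le a$. The
variables $\tilde\xi=\xi/\sqrt{\Na}$ and $\tilde\eta=\eta/\sqrt{\Nb}$ are
centered, uncorrelated, of unit variance, and bounded by $C/\sqrt a$.

\subsection{Equal-strength recall}
The ansatz of \cite{AABC}, applied to all the patterns and allowing for signs,
reads $|m_\mu|=\bar m$ and $M_\mu=\bar M$ for every $\mu$.

\begin{definition}[Equal-strength states]\label{def:eq}
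For $\rho>0$ and $\tau\in\R$, let
\[
\mathcal E(\rho,\tau)=\big\{K^{-1/2}(\rho\chi,\tau\bm1):
\chi\in\{\pm1\}^K\big\}\subset\R^{2K}.
\]
We say that equal-strength recall is \emph{excluded} if for every $\rho_0>0$
there is $d>0$ such that
\[
\PP\Big(\inf_{\rho\ge\rho_0,\ \tau\in\R}
\dist\big(\mm,\mathcal E(\rho,\tau)\big)\le d\Big)\to0 .
\]
\end{definition}

\begin{remark}[Size of the signal]
In these states $\bar m$ is of order $(Ka)^{-1/2}$. No larger common amplitude
is possible, because $|\mm|$ is bounded (Lemma~\ref{le:fluct}). It exceeds the
chance level $(Na)^{-1/2}$ by the diverging factor $\sqrt{N/K}$.
\end{remark}

A heuristic count explains the role of $\Lambda$. Each neuron receives about
$\lambda$ signals, so its field is nearly Gaussian. The averaged free energy then
depends on how the amplitudes are shared only through a correction of order
$N/\lambda$. On the other hand, the network can gain an amount of order
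$\sqrt{NK}$ by adapting its $K$ amplitudes to the sample of patterns. The ratio
of gain to cost is $\sqrt\Lambda$.

\subsection{Statistical mechanics approach}
Let $\psi(x,y)=\log\sum_{s\in\Omega}e^{xs+ys^2}$. This function is even in $x$,
satisfies $|\psi_x|,|\psi_y|\le1$ and $\psi_{xx}>0$, and has bounded derivatives
of every positive order. Let
$z_i=(\tilde{\bm\xi}_i,\tilde{\bm\eta}_i)\in\R^{2K}$ collect the normalized
entries at site $i$. For $w=(u,v)\in\R^K\times\R^K$, put
$f_w(z)=\psi(u\cdot\tilde{\bm\xi},v\cdot\tilde{\bm\eta})$.

\begin{definition}[Mean-field functional and its fluctuations]
We set
\[
\Phi(w)=\E f_w-\frac{|w|^2}{2\beta},\qquad
\Delta(w)=\frac1{\sqrt{NK}}\sum_{i=1}^N\big(f_w(z_i)-\E f_w\big),\qquad
\Gamma(T)=\E\sup_{w\in T}\Delta(w).
\]
\end{definition}

With $w=\beta\mm$, the function $\Phi$ is the trial pressure of
\cite[Sec.~4]{AABC}. It is even in each $u_\mu$. The next two lemmas are proved
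in Appendix~\ref{app:fluct}.

\begin{lemma}\label{le:fluct}
There is a constant $R\ge2\beta+10$ such that, with probability $1-o(1)$,
$|\beta\mm(\bm\sigma)|\le R/2$ for all $\bm\sigma$. Let $B=\{|w|\le R\}$. For
all $d>0$ and all non-empty $T\subset B$,
\begin{equation}\label{eq:mod}
\E\sup_{w,w'\in B,\ |w-w'|\le d}|\Delta(w)-\Delta(w')|\le C\sqrt d,\qquad
0\le\Gamma(T)\le C,\qquad \operatorname{Var}\sup_T\Delta\le\frac CK .
\end{equation}
\end{lemma}

Let $w(\bm\sigma)$ be a point of $N^{-1/2}\mathbb Z^{2K}$ nearest to
$\beta\mm(\bm\sigma)$. Then $|w(\bm\sigma)-\beta\mm(\bm\sigma)|\le\ve$ and
$\PP(w(\bm\sigma)\in B)\to1$.

\begin{lemma}[Comparison principle]\label{le:comp}
Let $F,T\subset B$ be non-random sets, which may depend on $N$. If
\[
\liminf_{N\to\infty}\Big[\ve^{-1}\big(\inf_T\Phi-\sup_F\Phi\big)
+\Gamma(T)-\Gamma(F)\Big]>0,
\]
then $\PP(w(\bm\sigma)\in F)\to0$.
\end{lemma}

To estimate $\Gamma$ we use a Gaussian field on the unit sphere $\Sp$ of $\R^K$.
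Fix $\rho>0$ and $\tau$ with $\rho^2+\tau^2\le R^2$; constants may depend on
them. Let $G_1,G_2$ be jointly Gaussian with correlation $q$, and independent of
$G_0$. The Hermite expansion gives
\[
\zeta(q):=\operatorname{Cov}\big(\psi(\rho G_1,\tau G_0),\psi(\rho G_2,\tau G_0)\big)
=\sum_{p\ \mathrm{even}}\zeta_pq^p,\qquad\zeta_p\ge0 .
\]
Here $\zeta_2>0$ because $\psi_{xx}>0$. Moreover $\sum_pp^j\zeta_p<\infty$ for
all $j\ge1$, because $\zeta^{(j)}(1)=\rho^{2j}\E(\partial_x^j\psi)^2$.

\begin{definition}[Auxiliary spin glass]
Let $H(s)=K^{-1/2}\sum_p\sqrt{\zeta_p}\,\langle J_p,s^{\otimes p}\rangle$, where
the tensors $J_p$ have independent standard Gaussian entries. For
$T\subset\Sp$, let $\Gamma_H(T)=\E\sup_TH$.
\end{definition}

The field $H$ has covariance $\zeta(s\cdot s')/K$, so its law is invariant under
orthogonal maps. On $\Sp$ we have $\E(H(s)-H(s'))^2\le\zeta'(1)|s-s'|^2/K$. By
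Dudley's bound and Gaussian concentration, the first estimate in \eqref{eq:mod}
also holds for $H$, and $\E\sup_\Sp H^2\le C$. The following lemma is proved in
Appendix~\ref{app:univ}.

\begin{lemma}[Universality]\label{le:univ}
Put $w_s=(\rho s,\tau\bm1/\sqrt K)$. If $T\subset\Sp$ is non-random and
$\sup_{s\in T}\|s\|_\infty=o(\sqrt a)$, then
$\Gamma(\{w_s:s\in T\})-\Gamma_H(T)\to0$.
\end{lemma}

\section{Parallel processing above the critical load}\label{sec:nogo}
Our first result holds for the whole GS family. Its proof needs no information
on the maximizers of $\Phi$.

\begin{theorem}\label{th:nogo}
Under Assumption~\ref{as}, for every $S$ and $\beta$, equal-strength recall is
excluded if $\liminf K^3a^2/N>0$.
\end{theorem}

We will split the amplitudes by a relative amount $t$, and show that the gain is
linear in $t$ while the cost is quadratic. Let $n=\lfloor K/2\rfloor$. For
$\theta\in\{\pm1\}^n$, put $\theta^*_{2j-1}=\theta_j$ and
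$\theta^*_{2j}=-\theta_j$, with $\theta_K^*=0$ if $K$ is odd. For
$\chi\in\{\pm1\}^K$, define $s(\chi,\theta)\in\Sp$ by
\[
s(\chi,\theta)_\mu=\chi_\mu\sqrt{(1+t\theta^*_\mu)/K}.
\]
Let $T_t(\Theta)=\{s(\chi,\theta):\chi\in\{\pm1\}^K,\ \theta\in\Theta\}$, and let
$T_0=\{\pm K^{-1/2}\}^K$.

\begin{lemma}\label{le:gain}
There are $c_1>0$ and $t_0\in(0,1/8]$ with the following property. If
$t\in(0,t_0]$ is fixed and $\Theta\subset\{\pm1\}^n$ has uniform measure
$e^{-o(K)}$, then $\Gamma_H(T_t(\Theta))\ge\Gamma_H(T_0)+c_1t-o(1)$.
\end{lemma}

\begin{proof}
First let $\Theta=\{\pm1\}^n$. Since $\sum p^4\zeta_p<\infty$, the map
$s\mapsto H(s)\in L^2$ has two derivatives bounded by $C/\sqrt K$ on the unit
ball. Taylor's formula gives
\[
H(s(\chi,\theta))=H(\chi/\sqrt K)+\frac t{2K}\sum_{j=1}^n\theta_jD_j(\chi)
+\mathcal R(\chi,\theta),
\]
where
$D_j(\chi)=\sqrt K(\chi_{2j-1}\partial_{2j-1}-\chi_{2j}\partial_{2j})H(\chi/\sqrt K)$.
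Each remainder is a centered Gaussian of variance at most $Ct^4/K$. There are at
most $4^K$ of them, so $\E\max|\mathcal R|\le Ct^2$.

For fixed $\chi$, the directions that define the $D_j$ are orthogonal to each
other and to $\chi$. Hence the $D_j(\chi)$ are independent
$\mathcal N(0,2\zeta'(1))$ variables. The $\ell^1$ ball of radius $bn$ in $\R^n$
has volume $(2bn)^n/n!$, so $\sum_j|D_j(\chi)|\le bn$ has probability at most
$(Cb)^n$. For a small constant $b$, a union bound shows that
$\sum_j|D_j(\chi)|>bn$ for \emph{all} $\chi$, with probability $1-o(1)$. Take the
best $\chi$ and $\theta_j=\operatorname{sign}D_j(\chi)$. The expected gain is at
least $bt/4-Ct^2-o(1)$, which proves the claim for small $t$.

Now let $\Theta$ be general. Let $\hat\theta$ maximize
$\max_\chi H(s(\chi,\theta))$ over $\{\pm1\}^n$, with ties broken uniformly.
Exchanging the coordinates $2j-1$ and $2j$ preserves the law of $H$ and flips
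$\theta_j$. Therefore $\hat\theta$ is uniformly distributed. By concentration on
the Hamming cube, it lies within $o(K)$ flips of $\Theta$ with probability
$1-o(1)$. These flips move $s(\chi,\hat\theta)$ by $o(1)$. By \eqref{eq:mod} for
$H$ and $\E\sup H^2\le C$, the restriction to $\Theta$ costs $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nogo}]
Since $\rho_0$ is arbitrary, we may work with $\beta\mm$ in place of $\mm$. By
Lemma~\ref{le:fluct}, only the compact set $\rho\ge\rho_0$,
$|(\rho,\tau)|\le R/2+1$ matters. The Hausdorff distance between
$\mathcal E(\rho,\tau)$ and $\mathcal E(\rho',\tau')$ is
$|(\rho,\tau)-(\rho',\tau')|$. By compactness, it suffices to fix $(\rho,\tau)$
and find $d>0$ such that $\PP(w(\bm\sigma)\in F)\to0$, where
$F=\{w:\dist(w,\mathcal E(\rho,\tau))\le d\}$.

\emph{The competing states.} Let $w^*=(u^*,v^*)$ maximize $\Phi$ on $F$. By
evenness we may take $u^*_\mu\ge0$ for all $\mu$, so that
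$|w^*-K^{-1/2}(\rho\bm1,\tau\bm1)|\le d$. Call the pair $\{2j-1,2j\}$ good if
$u^*_\mu\ge\rho/(2\sqrt K)$ for both its indices. At most $4d^2K/\rho^2$ pairs
are not good. For $t\le t_0$, define $w(\chi,\theta)=(u,v^*)$ by
\[
u_\mu=\chi_\mu\sqrt{(u_\mu^*)^2+t\rho^2\theta_\mu^*/K}\ \text{ on good pairs},
\qquad u_\mu=\chi_\mu u_\mu^*\ \text{ otherwise}.
\]
The square root is a $2$-Lipschitz function of $u_\mu^*\ge\rho/(2\sqrt K)$.
Together with the count of the other pairs, this gives
\begin{equation}\label{eq:close}
|w(\chi,\theta)-w_{s(\chi,\theta)}|\le Cd .
\end{equation}
For small $d$, these points and the set $F$ lie in $B$.

\emph{The cost.} Regard $\Phi$ as a function of $q_\mu=u_\mu^2$. For a smooth
even function $k$, we have
$\frac{\rm d}{{\rm d}q}k(\sqrt q)=\frac12\int_0^1k''(y\sqrt q)\,{\rm d}y$.
Applying this twice yields
\[
|\partial_{q_\mu}\partial_{q_\nu}\Phi|
\le\sup|\partial^2_{u_\mu}\partial^2_{u_\nu}\Phi|
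\le C\,\E(\tilde\xi^\mu\tilde\xi^\nu)^2\le C/a .
\]
Average over $\theta$, one pair at a time. The linear terms cancel, and each pair
costs at most $Ct^2/(aK^2)$. Hence
$\E_\theta\Phi(w(\chi,\theta))\ge\Phi(w^*)-C_1t^2/\lambda$. Since $\Phi$ is
bounded on $B$, the set
\[
\Theta=\{\theta:\Phi(w(\chi,\theta))\ge\Phi(w^*)-2C_1t^2/\lambda\}
\]
has measure at least $ct^2/\lambda\ge ct^2/K$. It does not depend on $\chi$.

\emph{The gain.} Let
$T=\{w(\chi,\theta):\chi\in\{\pm1\}^K,\ \theta\in\Theta\}$.
Lemma~\ref{le:univ} applies to $T_0$ and $T_t(\Theta)$, because
$K^{-1/2}=o(\sqrt a)$. With \eqref{eq:mod}, \eqref{eq:close} and
Lemma~\ref{le:gain}, it gives $\Gamma(T)-\Gamma(F)\ge c_1t-C\sqrt d-o(1)$. The
bracket in Lemma~\ref{le:comp} is therefore at least
\[
c_1t-2C_1t^2/\sqrt\Lambda-C\sqrt d-o(1).
\]
The constants do not depend on $t$ or $d$. Choosing first $t$ and then $d$ small
completes the proof.
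\end{proof}

\section{Parallel processing up to the critical load}\label{sec:sharp}
In this section $S\in\{1/2,1\}$. We call the parameters \emph{admissible} if, for
some constant $a_0$, one of the following holds:
\begin{equation}\label{eq:adm}
\begin{aligned}
&S=1,&&a\le a_0<\tfrac16,&&\tfrac32<\beta<\tfrac{2(1-3a_0)}{1-2a_0};\\
&S=\tfrac12,&&a\le a_0<\tfrac13,&&\beta>1 .
\end{aligned}
\end{equation}
Put $\psi_0(x)=\psi(x,0)$ and $\varphi(q)=\E\psi_0(\sqrt q\,G)-q/(2\beta)$ for
$q\ge0$. By \eqref{eq:fourier} below, $\varphi$ is strictly concave. The lower
bounds on $\beta$ say that $\varphi'(0)>0$. So $\varphi$ has a unique maximizer
$r>0$, the solution of $\beta\,\E\psi_0''(\sqrt r\,G)=1$. Gaussian integration by
parts gives $\sqrt r\le\beta$.

\begin{theorem}\label{th:sharp}
Under Assumption~\ref{as}, let the parameters be admissible and set
$\bar m=\beta^{-1}\sqrt{r/(Ka)}$. The following limits are in $\PP$-probability.
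\begin{enumerate}
\item[(i)] $a\sum_\mu m_\mu^2\to r/\beta^2$ and $a\sum_\mu M_\mu^2\to0$. For each
$b>0$, $a\,\#\{\mu:|m_\mu|\ge b\}\to0$.
\item[(ii)] $\frac1K\sum_\mu(|m_\mu|/\bar m-1)^2\to0$ if and only if
$K^3a^2/N\to0$.
\item[(iii)] If $K^3a^2/N\to\infty$, then $\frac1K\sum_\mu\delta_{m_\mu/\bar m}$
converges to $\mathcal N(0,1)$ in the quadratic Wasserstein distance $W_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\delta>\gamma$, the authors of \cite{AABC} consider states in which a number
of order $1/a$ of the patterns is recalled with amplitude of order one. By (i),
such states are not the equilibrium ones for admissible parameters.
\end{remark}

The proof rests on one proposition and two lemmas.

\subsection{A Khinchin-type inequality}
Write $x_\mu=u_\mu/\sqrt a$ and $y_\mu=v_\mu/\sqrt{a(1-a)}$. The fields acting on
a neuron are then $X=\sum x_\mu\xi^\mu$ and $Y=\sum y_\mu\eta^\mu$. Define
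\[
Q(w)=\sum_\mu Q(u_\mu,v_\mu),\qquad
Q(u_\mu,v_\mu)=a\min(x_\mu^4,x_\mu^2)+v_\mu^2 .
\]

\begin{proposition}\label{pr:kh}
For admissible parameters there is $c_*>0$ such that, for every $K\ge1$, every
$a\le a_0$ and every $|w|\le R$,
\[
\Phi(w)\le\varphi(|u|^2)-c_*Q(w).
\]
\end{proposition}

\begin{proof}
Let $\vartheta=\pi/3$ for $S=1$ and $\vartheta=\pi/2$ for $S=1/2$, so that
$\psi_0(x)=\log(2\cosh x+2\cos\vartheta)$. Let $\psi_1(x)=1/(1+2\cosh x)$. The
classical integrals \cite[3.981]{GR}
\[
\int_0^\infty\frac{\cosh\vartheta t}{\sinh\pi t}\sin xt\,dt
=\frac{\sinh x}{2(\cosh x+\cos\vartheta)},\qquad
\int_0^\infty\frac{\sinh\vartheta t}{\sinh\pi t}\cos xt\,dt
=\frac{\sin\vartheta}{2(\cosh x+\cos\vartheta)}
\]
give
\begin{equation}\label{eq:fourier}
\psi_0(x)=\psi_0(0)+\int_0^\infty\kappa_0(t)(1-\cos tx)\,dt,\qquad
\psi_1(x)=\int_0^\infty\kappa_1(t)\cos tx\,dt,
\end{equation}
where $\kappa_0(t)=\frac{2\cosh\vartheta t}{t\sinh\pi t}$ and
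$\kappa_1(t)=\frac{2\sinh(\pi t/3)}{\sqrt3\sinh\pi t}$ are positive. In
Appendix~\ref{app:comp} we check that
\begin{gather}
e^{-az^2/2}\le1-a(1-\cos z)-\tfrac{a(1-3a)}6(1-\cos z)^2
\qquad(z\in\R,\ a\le\tfrac13),\label{eq:elem}\\
\int_0^\infty\kappa_1^2/\kappa_0\,dt=\tfrac1{12}\qquad(S=1).\label{eq:twelve}
\end{gather}

\emph{The loss in the $\xi$-sector.} Put $p_\mu=1-\cos tx_\mu$,
$\phi_\mu=1-ap_\mu$, $g_\mu=e^{-at^2x_\mu^2/2}$ and
$\phi_{-\mu}=\prod_{\nu\ne\mu}\phi_\nu$. By \eqref{eq:fourier},
\[
D:=\E\psi_0(|u|G)-\E\psi_0(X)
=\int_0^\infty\kappa_0\Big(\prod_\mu\phi_\mu-\prod_\mu g_\mu\Big)dt .
\]
Let $\hat g_\mu=\phi_\mu-\frac{a(1-3a)}6p_\mu^2$. Then $g_\mu\le\hat g_\mu$ by
\eqref{eq:elem}, and $\phi_\mu^2\le\hat g_\mu\le\phi_\mu$ because $p_\mu\le2$.
Telescoping $\prod\phi_\mu-\prod\hat g_\mu$ gives
\begin{equation}\label{eq:D1}
D\ge\frac{a(1-3a)}6\sum_\mu\int_0^\infty\kappa_0\,\phi_{-\mu}^2p_\mu^2\,dt .
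\end{equation}

We need a second bound on $D$. Let $t\in[1/2,1]$ and $z=tx_\mu$, so that
$az^2\le R^2$. Telescoping gives
$\prod\phi_\mu-\prod g_\mu\ge e^{-R^2/2}\sum(\phi_\mu-g_\mu)$. If $|z|\le\pi$,
then $\phi_\mu-g_\mu\ge caz^4$ by \eqref{eq:elem}. If $|z|>\pi$, then
\eqref{eq:elem} at $\pi$ gives
\[
\phi_\mu-g_\mu\ge(1-2a-e^{-a\pi^2/2})+(e^{-a\pi^2/2}-e^{-az^2/2})
\ge ca+ca(z^2-\pi^2).
\]
Integrating over $t\in[1/2,1]$, we get
\begin{equation}\label{eq:D2}
D\ge ca\sum_\mu\min(x_\mu^4,x_\mu^2).
\end{equation}
For $S=1/2$ we have $\Phi(w)=\varphi(|u|^2)-D-|v|^2/(2\beta)$, and the proof is
complete.

\emph{The gain in the $\eta$-sector.} For $S=1$ we have
$\psi_y(x,0)=1-\psi_1(x)$ and $\psi_{yy}\le1/4$. Hence
\[
\E\psi(X,Y)\le\E\psi_0(X)-\E[Y\psi_1(X)]+|v|^2/8 .
\]
Note that $\E[\eta^\mu\cos tX]=-a(1-a)\phi_{-\mu}p_\mu$. We apply Cauchy-Schwarz
first in $\mu$ and then in $t$, and use \eqref{eq:twelve} and \eqref{eq:D1}:
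\[
\big(\E[Y\psi_1(X)]\big)^2
\le|v|^2a(1-a)\sum_\mu\Big(\int_0^\infty\kappa_1\phi_{-\mu}p_\mu\,dt\Big)^2
\le|v|^2\,\frac{1-a}{2(1-3a)}\,D .
\]
Therefore
\[
\Phi(w)-\varphi(|u|^2)\le-D+\sqrt{\tfrac{1-a_0}{2(1-3a_0)}}\,\sqrt D\,|v|
-\Big(\frac1{2\beta}-\frac18\Big)|v|^2 .
\]
This quadratic form in $(\sqrt D,|v|)$ is negative definite exactly when
$\frac{1-a_0}{2(1-3a_0)}<\frac2\beta-\frac12$. That is the upper bound on $\beta$
in \eqref{eq:adm}. We conclude by \eqref{eq:D2}.
\end{proof}

\begin{remark}
For $S=1$, the bound $1/6$ cannot be raised above $1/5$. At $\beta=3/2$, take
$K=1$ and $y=x^2/4$. Taylor expansion gives
$\Phi(w)-\varphi(u^2)=\frac{5a-1}{72a}u^4+O(u^6)$. So for $a>1/5$ the inequality
fails at $\beta=3/2$, and hence at every larger $\beta$.
\end{remark}

\subsection{Selection of the amplitudes}
Let $\Phi^*=\max_B\Phi$. The first lemma says that $\Phi$ selects equal
amplitudes on the scale $1/\lambda$.

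\begin{lemma}\label{le:rigid}
For admissible parameters, $\Phi(w)\ge\varphi(|u|^2)-CQ(w)$ on $B$. Moreover, if
a sequence $w\in B$ satisfies $\Phi(w)\ge\Phi^*-o(1/\lambda)$, then
$\dist(w,\mathcal E(\sqrt r,0))\to0$.
\end{lemma}

\begin{proof}
\emph{One pattern.} For scalars $u=\sqrt a\,x$ and $v=\sqrt{a(1-a)}\,y$, and a
smooth function $k$ that is even in its first argument, put
\[
L_{u,v}k=\E k(x\xi,y\eta)-\E k(uG,0).
\]
Let $\|k\|$ be the largest supremum norm of the derivatives of $k$ of orders $2$,
$3$ and $4$. The variables $x\xi$ and $uG$ share three moments, so
$|\E k(x\xi,0)-\E k(uG,0)|\le C\|k\|a\min(x^4,x^2)$. Also
\[
\E k(x\xi,y\eta)-\E k(x\xi,0)=a(1-a)\,y\,[k_y(x,0)-k_y(0,0)]+O(\|k\|v^2),
\]
and by evenness the bracket is $O(\|k\|\min(x^2,|x|))$. Thus
\begin{equation}\label{eq:L}
|L_{u,v}k|\le C\|k\|\,Q(u,v).
\end{equation}

Let $h(x,y)=\E\psi(\sqrt r\,G+x,y)$ and
$\mathcal G(u,v)=L_{u,v}h-v^2/(2\beta)$. Apply Proposition~\ref{pr:kh} to one
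pattern with weights $(u,v)$ and $n$ more with weights $(\sqrt{r/n},0)$. Letting
$n\to\infty$ at fixed $a$ gives
\begin{equation}\label{eq:G1}
\mathcal G(u,v)\le-c_*Q(u,v)\qquad(u^2+v^2\le1).
\end{equation}
For $|x|,|y|\le1$, Taylor's formula gives, uniformly in $a$,
\begin{equation}\label{eq:G2}
\mathcal G(u,v)=aP_a(x^2,y)+O\big((|x|+|y|)\,Q(u,v)\big).
\end{equation}
Here, with derivatives taken at the origin,
\[
P_a(q,y)=\tfrac{1-3a}{24}h_{xxxx}\,q^2+\tfrac{1-a}2h_{xxy}\,qy
+\tfrac{1-a}2(h_{yy}-\beta^{-1})\,y^2 .
\]
By \eqref{eq:G1}, $P_a$ is negative definite, uniformly in $a\le a_0$. Hence
$\max_yP_a(q,y)=-b_aq^2$, attained at $y=\ell_aq$, with $c\le b_a\le C$ and
$|\ell_a|\le C$.

\emph{All patterns.} Replace $(x_\mu\xi^\mu,y_\mu\eta^\mu)$ by
$(u_\mu G_\mu,0)$, with independent $G_\mu$, one index at a time. We obtain
\[
\Phi(w)-\varphi(|u|^2)=\sum_\mu\Big(L_{u_\mu,v_\mu}h_\mu-\frac{v_\mu^2}{2\beta}\Big),
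\]
where
\[
h_\mu(x,y)=\E\psi\Big(x+\sum_{\nu<\mu}x_\nu\xi^\nu+\sum_{\nu>\mu}u_\nu G_\nu,\
y+\sum_{\nu<\mu}y_\nu\eta^\nu\Big).
\]
Each $h_\mu$ is even in $x$ and $\|h_\mu\|\le C$, so \eqref{eq:L} proves the first
claim. Lindeberg's estimate, applied to the derivatives of $\psi$, gives
\[
\|h_\mu-h\|\le C\Big(a\sum_\nu\min(|x_\nu|^3,x_\nu^2)+|v|+u_\mu^2+\big||u|^2-r\big|\Big)
\le C\Big(\sqrt{Q(w)}+\big||u|^2-r\big|\Big).
\]
By \eqref{eq:L} again, whenever $Q(w)\to0$ and $|u|^2\to r$,
\begin{equation}\label{eq:G3}
\Phi(w)=\varphi(|u|^2)+\sum_\mu\mathcal G(u_\mu,v_\mu)+o(Q(w)).
\end{equation}

\emph{Near-maximizers.} The choice $x_\mu=\sqrt{r/\lambda}$,
$y_\mu=\ell_ar/\lambda$ in \eqref{eq:G2} and \eqref{eq:G3} shows that
\begin{equation}\label{eq:trial}
\Phi^*\ge\varphi(r)-(b_a+o(1))\,r^2/\lambda .
\end{equation}
Let $w$ be as in the statement. By Proposition~\ref{pr:kh},
$Q(w)=O(1/\lambda)$ and $|u|^2\to r$; in particular $|v|\to0$. Let
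$\hat u_\mu=u_\mu$ if $|x_\mu|,|y_\mu|\le\lambda^{-1/8}$, and $\hat u_\mu=0$
otherwise. In the second case $Q(u_\mu,v_\mu)\ge c\lambda^{-1/4}u_\mu^2$, so
$|u-\hat u|\to0$. In \eqref{eq:G3}, use \eqref{eq:G2} for indices of the first
kind and \eqref{eq:G1} for the others. This gives
\[
\Phi(w)\le\varphi(r)-\frac{b_a}a\sum_\mu\hat u_\mu^4+o(1/\lambda).
\]
Comparing with \eqref{eq:trial}, we find $K\sum\hat u_\mu^4\le r^2+o(1)$. Finally,
\[
r\sum_\mu\big(|\hat u_\mu|-\sqrt{r/K}\big)^2\le K\sum_\mu(\hat u_\mu^2-r/K)^2
=K\sum_\mu\hat u_\mu^4-2r|\hat u|^2+r^2\le o(1).\qedhere
\]
\end{proof}

The second lemma says that the disorder, left to itself, selects Gaussian
amplitudes. For $s\in\R^K$, let
$\mathsf W(s)=W_2\big(\frac1K\sum_\mu\delta_{\sqrt Ks_\mu},\mathcal N(0,1)\big)$.
This function is $1$-Lipschitz. Let $A_b=\{s\in\Sp:\mathsf W(s)\ge b\}$.

\begin{lemma}\label{le:gauss}
For each $b>0$ there is $c(b)>0$ such that
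$\Gamma_H(A_b)\le\Gamma_H(\Sp)-c(b)$ for large $K$.
\end{lemma}

\begin{proof}
For $s$ uniform on $\Sp$, $\mathsf W(s)\to0$ in probability. By concentration on
the sphere, $A_{b/2}$ has measure at most $e^{-2b'K}$, for some $b'>0$ and large
$K$.

Let $U=\{s:H(s)\ge\max_\Sp H-d^2\}$. We perturb $H$ by an independent copy $H'$, a
device familiar from the study of multiple peaks \cite{DEZ}. Since $H+dH'$ has
the law of $\sqrt{1+d^2}\,H$,
\[
\sqrt{1+d^2}\,\Gamma_H(\Sp)\ge\Gamma_H(\Sp)-d^2+d\,\E\sup_UH',
\qquad\text{so}\qquad\E\sup_UH'\le Cd .
\]
We have $\E(H'(s)-H'(s'))^2\ge\zeta_2\min_\pm|s\pm s'|^2/K$. Let $n(U)$ be the
largest size of a subset of $U$ that is $b/2$-separated for
$\min_\pm|s\pm s'|$. Sudakov's minoration, applied given $H$, yields
$b\,\E\sqrt{K^{-1}\log n(U)}\le Cd$. For small $d=d(b)$ it follows that, with
probability at least $3/4$, the set $U$ is covered by $2e^{b'K}$ balls of radius
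$b/2$ centered on $\Sp$.

An independent uniform rotation does not change the law of $U$. The rotated balls
meet $A_b$ only if one of their centers falls in $A_{b/2}$, which has probability
at most $2e^{-b'K}$. So $U\cap A_b=\emptyset$ with probability at least $1/2$, and
we may take $c(b)=d^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $e_N\to0$ with $e_N/\ve\to\infty$, and let
$\mathcal M=\{w\in B:\Phi(w)\ge\Phi^*-e_N\}$. Apply Lemma~\ref{le:comp} with
$F=B\setminus\mathcal M$ and with $T$ a single maximizer of $\Phi$. It gives
$\PP(w(\bm\sigma)\in\mathcal M)\to1$. By Proposition~\ref{pr:kh} and
\eqref{eq:trial},
\begin{equation}\label{eq:diffuse}
Q(w)\to0\quad\text{and}\quad|u|^2\to r,\qquad\text{uniformly on }\mathcal M .
\end{equation}

(i) The first two limits follow from \eqref{eq:diffuse} and
$|w(\bm\sigma)-\beta\mm|\le\ve$. For the third, note that
$a\,\#\{\mu:\beta|m_\mu|\ge2b\}\le Q(w(\bm\sigma))/\min(b^4,b^2)+\ve^2/b^2$.

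(ii) In view of (i), the stated convergence is equivalent to
$\dist(\beta\mm,\mathcal E(\sqrt r,0))\to0$. If $\Lambda\to0$, we can choose
$e_N=o(1/\lambda)$ and apply Lemma~\ref{le:rigid}. Otherwise,
Theorem~\ref{th:nogo} rules out this convergence along a subsequence.

(iii) Take $(\rho,\tau)=(\sqrt r,0)$, fix $b>0$, and let
\[
F=\{w\in\mathcal M:\mathsf W(u/\sqrt r)\ge2b\},\qquad
\Sp'=\Big\{s\in\Sp:K\sum_\mu s_\mu^4\le4\Big\},\qquad T=\{w_s:s\in\Sp'\}.
\]
On $T$ we have $Q\le4r^2/\lambda$. Proposition~\ref{pr:kh} and
Lemma~\ref{le:rigid} give $\inf_T\Phi-\sup_F\Phi\ge-C/\lambda$, and
$1/\lambda=o(\ve)$ because $\Lambda\to\infty$.

Let $\bar Q=\sup_{F\cup T}Q$, which tends to $0$. Given $w\in F\cup T$, set $v$ to
zero, set to zero the $u_\mu$ with $|x_\mu|>\bar Q^{1/4}$, and rescale to norm
$\sqrt r$. The removed part of $u$ has squared norm at most $\bar Q^{1/2}$. So $w$
moves by $o(1)$ to a point $w_s$ with $\|s\|_\infty=o(\sqrt a)$, uniformly in $w$.
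By \eqref{eq:mod} and Lemma~\ref{le:univ},
\[
\Gamma(F)\le\Gamma_H(A_b)+o(1),\qquad\Gamma(T)=\Gamma_H(\Sp')+o(1).
\]
By rotation invariance, a maximizer of $H$ can be chosen uniformly distributed on
$\Sp$. It then lies in $\Sp'$ with probability $1-o(1)$, since
$K\sum s_\mu^4\to3$. Hence $\Gamma_H(\Sp')=\Gamma_H(\Sp)-o(1)$.
Lemmas~\ref{le:gauss} and~\ref{le:comp} now give
$\PP(w(\bm\sigma)\in F)\to0$. As $b$ is arbitrary, (iii) follows.
\end{proof}

\section{Parallel processing with graded neurons}\label{sec:graded}
A graded neuron with a weak field can lower its activity in small steps. The
$\eta$-dependent interaction exploits this, and at low temperature it defeats
every state in which all the magnetizations are small.

\begin{theorem}\label{th:graded}
Let $S\ge3/2$. There is $\beta_0(S)$ such that the following holds for
$\beta\ge\beta_0(S)$, under Assumption~\ref{as} with $a\to0$. Equal-strength
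recall is excluded, whatever the size of $K^3a^2/N$. Moreover, for some $c>0$ and
with $\PP$-probability tending to one, at least $c/a$ patterns satisfy
$|m_\mu|+|M_\mu|\ge c$.
\end{theorem}

\begin{proof}
Let $\psi_\infty(x,y)=\max_{s\in\Omega}(xs+ys^2)$ and
$\Phi_\infty(w)=\E\psi_\infty(u\cdot\tilde{\bm\xi},v\cdot\tilde{\bm\eta})-|w|^2/2$.
By homogeneity,
\begin{equation}\label{eq:zeroT}
\psi_\infty(x,y)\le\beta^{-1}\psi(\beta x,\beta y)
\le\psi_\infty(x,y)+\beta^{-1}\log(2S+1).
\end{equation}
With $y_-=\max(-y,0)$, write
\[
\psi_\infty(x,y)=|x|+y+\omega(x,y_-),\qquad
\omega(x,b)=\max_{s\in\Omega}[xs+b(1-s^2)]-|x|\in[0,b].
\]
The function $\omega(\cdot,b)$ vanishes for $|x|\ge2b$. The slope of the maximum
jumps by $1/S$ at each point $b(2k+1-2S)/S$, for $0\le k<2S$. Integrating by parts
twice,
\[
\int_\R\omega(x,b)\,dx=\frac{b^2}{2S^3}\sum_{k=0}^{2S-1}(2k+1-2S)^2=k_Sb^2,
\qquad k_S=\frac{4S^2-1}{3S^2}.
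\]
Thus $\E\omega(\rho G,b)\le k_Sb^2/(\rho\sqrt{2\pi})$, and the ratio of the two
sides tends to $1$ as $b\to0$. Note that $1<k_S<4/3$ for $S\ge3/2$.

\emph{Gaussian fields.} For independent $G,G_0$ and $\rho,\tau>0$, the two upper
bounds on $\omega$ give
\[
\E\psi_\infty(\rho G,\tau G_0)
\le\sqrt{\tfrac2\pi}\Big(\rho+\min\Big\{\frac\tau2,\frac{\tau^2}{3\rho}\Big\}\Big)
\le\sqrt{\tfrac2\pi}\sqrt{\rho^2+\tau^2}.
\]
For the last step, use the first term of the minimum if $\tau\ge4\rho/3$, and the
second otherwise. Consequently, for all $\rho,\tau\ge0$,
\begin{equation}\label{eq:pi}
\E\psi_\infty(\rho G,\tau G_0)-(\rho^2+\tau^2)/2\le1/\pi .
\end{equation}

\emph{A better state.} Let $\rho=\sqrt{2/\pi}$, let $\ell,b>0$ be small, and put
$k=\lfloor\ell/a\rfloor=o(K)$. Define $w^\circ$ by
\[
(u_\mu,v_\mu)=(0,-b\sqrt{\Nb})\ \text{ for }\mu\le k,\qquad
(u_\mu,v_\mu)=(\rho/\sqrt{K-k},0)\ \text{ for }\mu>k .
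\]
The two fields are independent. They converge in law, with their second moments,
to $\rho G$ and $-bZ$. Here
$Z=\sum_{j\le P}\hat\xi_j^2-\ell\,\E\hat\xi_1^2$, where $P$ is Poisson of mean
$\ell$ and the $\hat\xi_j$ are independent and uniform on
$\Omega\setminus\{0\}$. We have $\E Z^2=\ell\,\E\hat\xi_1^4$ and $Z\ge-\ell$, so
$\E Z_+^2\ge\E Z^2-\ell^2$. Since $k_S>1$, we can fix $\ell$ with
$k_S\E Z_+^2>\E Z^2$. As $\rho\sqrt{2\pi}=2$, dominated convergence gives, for
$b\to0$,
\[
\lim_N\Phi_\infty(w^\circ)=\frac1\pi+\E\omega(\rho G,bZ_+)-\frac{b^2}2\E Z^2
=\frac1\pi+\frac{b^2}2\big(k_S\E Z_+^2-\E Z^2\big)+o(b^2).
\]
Fix $b$ so that this limit equals $1/\pi+3g$ with $g=g(S)>0$, and so that
$|w^\circ|\le1$. Set $\beta_0=g^{-1}\log(2S+1)$.

\emph{Conclusion.} Let $\mathcal B_d=\{w:\|w\|_\infty\le d\sqrt a\}$ and
$F=\{w\in B:\dist(w,\mathcal B_d)\le d\}$. On $\mathcal B_d\cap B$, every summand
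of the two fields is bounded by $Cd$. By Lindeberg's estimate, replacing the
fields by independent Gaussians changes $\Phi$ by at most $Cd$. Also, $\Phi$ is
Lipschitz on $B$, and the projection onto $\mathcal B_d$ maps $B$ into itself. For
$\beta\ge\beta_0$ and small $d$, \eqref{eq:zeroT} and \eqref{eq:pi} therefore give
\[
\sup_F\Phi\le\beta(1/\pi+2g),\qquad\Phi(\beta w^\circ)\ge\beta(1/\pi+3g)-o(1).
\]
By Lemma~\ref{le:comp} with $T=\{\beta w^\circ\}$, we have
$\dist(\beta\mm,\mathcal B_d)\ge d/2$ with probability tending to one. Since
$\lambda\to\infty$, the box $\mathcal B_d$ eventually contains every
$\mathcal E(\rho,\tau)$ with $|(\rho,\tau)|\le R$. So equal-strength recall is
excluded.

Finally, $Na\ge\log^2N$ for large $N$, so with probability $1-o(1)$ every pattern
has at most $2Na$ non-blank entries. All coordinates of $\beta\mm$ are then
$O(\sqrt a)$. At least $c/a$ of them must therefore exceed $d\sqrt a$ in modulus.
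\end{proof}

\section{Conclusions and outlooks}
At medium storage, equal-strength recall has a limit that the averaged
self-consistency equations do not show. Under Assumption~\ref{as}, no network of
the GS family sustains it at equilibrium once $K$ reaches the order
$N^{1/3}a^{-2/3}$. For the admissible parameters \eqref{eq:adm} this limit is
exact. Far beyond it the total signal $a\sum m_\mu^2$ is unchanged, but it is
shared among the patterns according to a Gaussian law. Graded neurons at low
temperature and $a\to0$ lose equal-strength recall as soon as $Ka\to\infty$.

Three questions are left open. The first is whether Proposition~\ref{pr:kh} holds
for the BEG network at all temperatures when $a$ is small. This is a borderline
case, since the constant $k_S$ of Sec.~\ref{sec:graded} equals $1$ exactly at
$S=1$. The second is the law of the amplitudes when $K^3a^2/N$ has a finite
positive limit. The third concerns metastable states and dynamics, which our
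equilibrium results do not address.

\appendix
\section{Proofs of Lemmas \ref{le:fluct} and \ref{le:comp}}\label{app:fluct}
Symmetrization, Dudley's bound, Sudakov's minoration, the Efron-Stein inequality
and the concentration results used in this paper can be found in \cite{BLM,VW}.

\begin{proof}[Proof of Lemma~\ref{le:fluct}]
Let $\Sigma=\frac1N\sum_iz_iz_i^{\mathsf T}$, so that $\E\Sigma=I$. If site $i$ has
$n_i$ non-blank entries, then $|z_i|^2\le C(n_i/a+Ka)$. By Chernoff's bound,
$n_i\le\lambda\log N$ for all $i$, except with probability $N^{-5}$. In that case
$|z_i|^2/N\le L:=C/\log N$.

We use the matrix Chernoff bound \cite{Tropp} in the following form. Consider a
sum of independent positive semidefinite $2K\times2K$ matrices, each of norm at
most $L$, whose mean has norm at most $1$. For $t\ge e$, its norm exceeds $t$ with
probability at most $2K(e/t)^{t/L}$. Applied to the truncated terms, this gives
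$\|\Sigma\|\le C_0$ except with probability $2N^{-5}$. Since
$\|\Sigma\|\le CK/a\le CN^2$ always, also $\E\|\Sigma\|\le C$. The first claim
follows from $|\mm(\bm\sigma)|^2\le2\|\Sigma\|$.

Next, $\frac1N\sum_i(f_w(z_i)-f_{w'}(z_i))^2\le2\|\Sigma\|\,|w-w'|^2$. The ball $B$
is covered by $(1+2R/t)^{2K}$ balls of radius $t$. By symmetrization and Dudley's
bound, the first expectation in \eqref{eq:mod} is at most
\[
C\,\E\|\Sigma\|^{1/2}\int_0^d\sqrt{\log(1+2R/t)}\,dt\le C\sqrt d .
\]
Since $\Delta$ is centered and $\Delta(0)=0$, we get $0\le\Gamma(T)\le C$. For the
variance we may take $T$ closed. Let $\hat w$ be a maximizer, and let the $z_i'$
be independent copies of the $z_i$. The Efron-Stein inequality gives
\[
\operatorname{Var}\sup_T\Delta
\le\frac1{NK}\E\sum_i\big(f_{\hat w}(z_i)-f_{\hat w}(z_i')\big)^2
\le\frac{CR^2}K(\E\|\Sigma\|+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:comp}]
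Put $\Phi_N=\Phi+\ve\Delta$. For every $w$,
\[
\frac\beta2|\mm|^2=w\cdot\mm-\frac{|w|^2}{2\beta}+\frac{|w-\beta\mm|^2}{2\beta},
\qquad
\sum_{\bm\sigma}e^{N(w\cdot\mm-|w|^2/2\beta)}=e^{N\Phi_N(w)} .
\]
So the partition function is at least $\exp(N\sup_T\Phi_N)$. By a volume bound,
$B$ contains at most $(CN/K)^K$ points of $N^{-1/2}\mathbb Z^{2K}$. Using the first
identity with $w=w(\bm\sigma)$, the Gibbs probability of
$\{w(\bm\sigma)\in F\}$ is at most
\[
e^{K/2\beta}\,(CN/K)^K\exp\Big(N\sup_F\Phi_N-N\sup_T\Phi_N\Big).
\]
By the hypothesis and the variance bound in \eqref{eq:mod}, the last exponent is
at most $-c\sqrt{NK}$ with probability $1-o(1)$. It remains to note that
$K\log(CN/K)=o(\sqrt{NK})$.
\end{proof}

\section{Proof of Lemma \ref{le:univ}}\label{app:univ}
By \eqref{eq:mod} for $\Delta$ and for $H$, we may replace $T$ by a $d$-net of
$T$, with $d\in(0,1)$ fixed, and let $d\to0$ at the end. Thus
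$|T|\le(3/d)^K$.

The fields $\rho s\cdot\tilde{\bm\xi}$ and
$\tau K^{-1/2}\bm1\cdot\tilde{\bm\eta}$ are sums of independent centered terms of
size $o(1)$, with bounded total variance. Hence
$\bar f_s=f_{w_s}-\E f_{w_s}$ satisfies $\E e^{4|\bar f_s|}\le C$. The
multivariate central limit theorem then gives
\begin{equation}\label{eq:cov}
\sup_{s,s'\in T}|\E\bar f_s\bar f_{s'}-\zeta(s\cdot s')|\to0 .
\end{equation}
Let $(g_s)_{s\in T}$ be a centered Gaussian vector with the covariance of
$(\bar f_s)$. For fixed $b>0$, the function
$(bK)^{-1}\log\sum_se^{bKy_s}$ differs from $\max_sy_s$ by at most
$b^{-1}\log(3/d)$. Evaluate it at $y=(NK)^{-1/2}\sum_i\bar f(z_i)$, and replace the
$\bar f(z_i)$ one at a time by independent copies of $g$. Each step changes the
expectation by
\[
(bK)^{-1}\,\E\big[\log\langle e^{b\ve g}\rangle-\log\langle e^{b\ve\bar f}\rangle\big].
\]
Here $\langle\cdot\rangle$ is the average under a random probability measure on
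$T$ that is independent of $\bar f$ and $g$.

The first two derivatives of $t\mapsto\E\log\langle e^{t\bar f}\rangle$ at $0$
depend only on the mean and covariance of $\bar f$. For $0\le t\le1$, the third
derivative is bounded by
$8\,\E[\langle|\bar f|^3e^{|\bar f|}\rangle\langle e^{|\bar f|}\rangle]\le C$. The
same holds for $g$. The total change is therefore at most
$CN(b\ve)^3/(bK)=Cb^2\ve$, which tends to $0$. Since $b$ is arbitrary,
\[
\Gamma(\{w_s:s\in T\})-K^{-1/2}\,\E\max_sg_s\to0 .
\]
Finally, if the increment variances of two centered Gaussian vectors indexed by
$T$ differ by at most $\iota$, their expected maxima differ by at most
$\sqrt{\iota\log|T|}$ \cite{Chatterjee}. By \eqref{eq:cov}, this applies to
$g/\sqrt K$ and $H$ with $\iota=o(1/K)$. \qed

\section{Computations in Proposition \ref{pr:kh}}\label{app:comp}
\emph{Proof of \eqref{eq:elem}.} The right side is even and $2\pi$-periodic, and
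the left side decreases in $|z|$. By continuity it suffices to take
$z\in(0,\pi)$. Regard $V=z^2/2$ and $g=e^{-aV}$ as functions of $p=1-\cos z$. Then
\[
V'=\frac z{\sin z}\ge e^{z^2/6},\qquad
V''=\frac{1-z\cot z}{\sin^2z}\ge\frac{(V')^2}3 .
\]
Both inequalities follow from $1-z\cot z\ge z^2/3$. Since $g\,(V')^2\ge1$,
\[
g''=-ag\,\big(V''-a(V')^2\big)\le-a\big(\tfrac13-a\big).
\]
Integrating twice from $g(0)=1$ and $g'(0)=-a$ gives \eqref{eq:elem}.

\emph{Proof of \eqref{eq:twelve}.} Put $s=\pi t/3$ and use
$\sinh3s=\sinh s\,(4\cosh^2s-1)$. Then integrate by parts and substitute
$y=e^{-2s}$:
\begin{align*}
\int_0^\infty\frac{\kappa_1^2}{\kappa_0}\,dt
&=\frac6{\pi^2}\int_0^\infty\frac{s\tanh s}{4\cosh^2s-1}\,ds
=-\frac3{\pi^2}\int_0^\infty\log\Big(1-\frac1{4\cosh^2s}\Big)ds\\
&=\frac3{2\pi^2}\int_0^1\frac{2\log(1+y)-\log(1+y+y^2)}y\,dy
=\frac3{2\pi^2}\Big(\frac{\pi^2}6-\frac{\pi^2}9\Big)=\frac1{12}.
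\end{align*}

\end{document}
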